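# Safe Lipschitz optimization under bounded noise of unknown distribution: near-optimal numbers of evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe global maximization of a Lipschitz function on the $d$-dimensional cube is studied. The evaluation errors are independent, identically distributed and bounded by a known $\delta$, and nothing else is known about their law. With a prescribed probability, a method must avoid unsafe points and determine, with accuracy $\varepsilon$, both the safe region around a given point and the maximum over it. A lower bound on the number of evaluations is proved for each function and each noise law. A single method is then compared with the best method that is designed for the true function and law and works with accuracy $\varepsilon/8$. These results assume that the Lipschitz constant is strictly overestimated, that some point is strictly unsafe, and that $\varepsilon$ is small. For $d\ge2$, only logarithmic factors are lost, for every such function and every piecewise monotone noise law. The same holds for *arbitrary* noise laws if the function is regular and the competitor's noise is blurred on the scale of $\varepsilon$. This blurring cannot be omitted. For $d=1$ and piecewise monotone laws, the loss is at most $\varepsilon^{-1/4}$ up to logarithms, and no method has a smaller exponent. Only evaluations are counted, not computing time.

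**Keywords:** Safe global optimization; Lipschitz condition; bounded noise; instance optimality; Hellinger distance.

## 1. Introduction

When a controller is tuned on a real plant, each experiment is expensive and a bad one can cause damage. Safe optimization therefore requires that the objective stay above a threshold $h$ at every trial point (see, e.g., [5, 14, 16]).

Sergeyev, Candelieri, Kvasov and Perego [12] introduced a $\delta$-Lipschitz framework for this problem. It needs only a Lipschitz constant $L$, a noise bound $\delta$ and a safe starting point. Their univariate method first expands the safe region and then maximizes over it. Where progress stalls, it repeats the evaluation and keeps the extreme results. They observe that the number of repetitions can be very large, and they give no bound on the number needed for a given accuracy.

This raises the question of how many evaluations are really necessary when only $L$, $\delta$ and $h$ are known. The answer depends on the noise law. Extreme values suit uniform noise and averages suit smooth noise. If the density vanishes at $\pm\delta$ and jumps somewhere in between, both are wasteful. The method is not told which case it faces.

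Without the safety requirement, the cost of certified Lipschitz optimization is known function by function for exact evaluations [1, 7] and for Gaussian noise [10, 17]. Unknown noise laws have been studied mainly in location estimation, starting with Stein [13] (see also [6, 15]). The natural finite-sample benchmark there is the Hellinger distance between the law and its shifts. Compton and Valiant [4] showed that it can be nearly attained for mixtures of symmetric log-concave laws with a common center. They also showed that unknown unimodal laws force a polynomial loss, and that for general laws the benchmark is out of reach even when the law is known.

It is shown here that safe optimization escapes these obstacles when $d\ge2$. The noise is assumed i.i.d., and safety is required with probability $1-\rho$, whereas the guarantee of [12] is deterministic. Suppose that $L$ strictly overestimates the Lipschitz constant, that some point is strictly unsafe, and that $\varepsilon$ is small. One method, working with accuracy $\varepsilon$, is compared with the best method for the given instance working with accuracy $\varepsilon/8$.

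1. For $d\ge2$ and piecewise monotone noise, it loses only logarithmic factors, whatever the shape of the function and of its safe region. The optimal cost is described by an explicit integral plus a calibration term.
2. For $d\ge2$ and regular functions, the same is true for every noise law, provided that the competitor's noise is blurred by at most $\varepsilon/2$.
3. For $d=1$ and piecewise monotone noise, the best possible loss is $\varepsilon^{-1/4}$ up to logarithms.

Three observations lead to these results. First, the wait for extreme noise values in [12] is needed at one point only. Second, for $d\ge2$ the border of the safe region contains at least of order $1/\varepsilon$ cells that every method must examine, and this expense covers the learning of the noise law. Third, along a chain of small safe steps the Lipschitz condition rules out large shifts, so the data have to rule out only small ones.

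The paper is organized as follows. Section 2 states the problem and proves the lower bound. Section 3 explains how the noise is learned. Section 4 describes the expansion and the maximization. Section 5 proves the main result, Theorem 4. Section 6 treats the univariate case, and Section 7 concludes.

## 2. Statement of the problem and a lower bound

Let $D=[0,1]^d$ carry the maximum norm. All balls are taken within $D$. The function $f$ satisfies
$$|f(x)-f(x')|\le L\|x-x'\|,\qquad x,x'\in D.\tag{1}$$
An evaluation at $x$ returns $g(x)=f(x)+\xi$. The errors $\xi$ of different evaluations are independent and have a common unknown law $\mu$ on $[-\delta,\delta]$. Maximizing $f$ therefore maximizes every quantile of $g$.

Call $u=f-\delta-h$ the *margin*. A point is *safe* if $u(x)>0$, that is, if $g(x)>h$ for every admissible error. A safe point $x_0$ is given. Let $\Omega$ and $\Omega(\varepsilon)$ be the connected components of $x_0$ in $\{u>0\}$ and $\{u\ge\varepsilon\}$, the latter being empty if $u(x_0)<\varepsilon$. Put $f^*=\max_\Omega f$.

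**Definition 1.** Let $0<\varepsilon\le L$ and $0<\rho\le1/8$. A possibly randomized method is *$\varepsilon$-reliable* if the following holds with probability at least $1-\rho$, for every $\mu$ and every $f$ satisfying (1) with $u(x_0)>0$. The method evaluates only at safe points and, if it stops, returns a closed set $\widehat\Omega$ and a point $\hat x\in\widehat\Omega$ such that
$$\Omega(\varepsilon)\subseteq\widehat\Omega\subseteq\Omega,\qquad f(\hat x)\ge\max_{\widehat\Omega}f-\varepsilon.\tag{2}$$
Its *cost* on $(f,\mu)$ is the least $N$ such that it stops within $N$ evaluations with probability at least $3/4$. The least cost among all $\varepsilon$-reliable methods is denoted by $T^*(f,\mu,\varepsilon)$.

The method attaining $T^*$ may be designed for the particular pair $(f,\mu)$.

For finite measures put $\mathsf H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. Let $H(t)$ be this distance between $\mu$ and its shift by $t$. Define
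$$n(r)=\frac1{\sup_{|t|\le r}H(t)^2},\qquad
\kappa(r)=\frac1{\min\{\mu([-\delta,-\delta+r)),\ \mu((\delta-r,\delta])\}}.$$
Thus about $n(r)$ evaluations are needed to notice a shift of size at most $r$, and about $\kappa(r)$ to see both ends of the noise range. The function $n$ is nonincreasing. Since $H$ is subadditive and equals $\sqrt2$ for $t>2\delta$,
$$\tfrac12\le n(r)\le(1+2\delta/r)^2,\qquad n(r)\le j^2n(jr),\quad j=1,2,\dots\tag{3}$$
Finally, put
$$\Delta_\varepsilon(x)=\min\{u(x),\,f^*-f(x)+\varepsilon\},\qquad
S(\varepsilon)=\int_{\Omega(\varepsilon)}\Big(\frac L{\Delta_\varepsilon(x)}\Big)^dn(\Delta_\varepsilon(x))\,dx.$$

Costs will be estimated under the following condition.

**(A)** The function $f$ has Lipschitz constant $\lambda L$ with $\lambda<1$. For some $\gamma>\varepsilon$ we have $u(x_0)\ge\gamma$ and $\min_Du\le-\gamma$. The set $\Omega(\varepsilon)$ contains a point where $f=f^*$.

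A strict overestimate of the Lipschitz constant is also assumed in [12]. If $\min_Du<0$, the rest of (A) holds for all small $\varepsilon$, because $\Omega$ is path connected. If (A) holds for $\varepsilon$, it holds for all smaller values. Constants $c,C>0$ depend only on $d$, $\lambda$ and the integer $s$ of Definition 2 below.

The following fact is standard.

**Lemma 1.** *Let a procedure make a bounded number of evaluations in one of two models. Let $I_i$ be the squared Hellinger distance between the two laws of the $i$-th observation given the past. If always $\sum_iI_i\le a$, then the two laws of the record are within total variation distance $\sqrt a$.*

*Proof.* Assume $a\le1$. By induction on the number of evaluations, the affinity $\int\sqrt{dP\,dQ}$ of the two laws is at least $(1-I_1/2)(1-(a-I_1)/2)\ge1-a/2$. Total variation is at most the Hellinger distance. ∎

The next proof averages over cone-shaped alternatives, as Zhao [17] did for unconstrained optimization with Gaussian noise.

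**Theorem 1.** *Under* (A), *for every $d\ge1$ and every law $\mu$,*
$$T^*(f,\mu,\varepsilon)\ge c\,\big(\kappa(\varepsilon)+S(\varepsilon)\big).$$

*Proof.* Let an $\varepsilon$-reliable method have cost $N<\infty$. The event $\mathcal E$ that it stops within $N$ evaluations with an answer correct for $f$ has probability at least $5/8$.

Consider an alternative instance for which the answer is wrong on an event $\mathcal E'\subseteq\mathcal E$ of probability at least $3/8$. Let $W=\sum_{i\le N}I_i$. Abort the run just before this sum would exceed $1/64$ and apply Lemma 1. This gives $\mathbb P(\mathcal E',\,W\le1/64)\le\rho+1/8\le1/4$. Hence
$$\mathbb E\,W\ge1/512,\tag{4}$$
where probabilities and expectations refer to $(f,\mu)$.

On a segment from $x_0$ to an unsafe point, the first point with $u=\varepsilon$ lies in $\Omega(\varepsilon)$. So on $\mathcal E$ the answer is wrong for $f-\varepsilon$. The first point with $u=0$ shows that it is also wrong for $f+\varepsilon$. The alternative $(f-\varepsilon,\mu)$ gives
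$$N\ge n(\varepsilon)/512.\tag{5}$$

Next let $p=\mu((\delta-\varepsilon,\delta])$. If $p<1$, pair $f-\varepsilon$ with the law of $\xi+\varepsilon$ conditioned on $\xi\le\delta-\varepsilon$. Then $I_i=2-2\sqrt{1-p}\le2p$, so $N\ge c/p$. If $p=1$, this follows from (5). The lower end is treated in the same way with $f+\varepsilon$. Thus $N\ge c\kappa(\varepsilon)$.

Write $\Delta=\Delta_\varepsilon$ and take $z\in\Omega(\varepsilon)\setminus\{x_0\}$. Define an alternative $f_z$, with the same noise law, as follows.

- If $\Delta(z)=u(z)$, put $G=u$ and $f_z=\min\{f,\ h+\delta+L\|\cdot-z\|\}$. The point $z$ becomes unsafe, so the answer is wrong on $\mathcal E$.
- Otherwise put $G=f^*+2\varepsilon-f$ and $f_z=\max\{f,\ f^*+2\varepsilon-L\|\cdot-z\|\}$. The answer is wrong on $\mathcal E$ unless $\|\hat x-z\|\le\varepsilon/L$.

The points $z$ with $\mathbb P(\mathcal E,\ \|\hat x-z\|\le\varepsilon/L)>1/4$ have total volume at most $4(2\varepsilon/L)^d$. They contribute at most $Cn(\varepsilon)$ to $S(\varepsilon)$. For all other $z$, (4) holds.

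In both cases $|f_z(x)-f(x)|=(G(x)-L\|x-z\|)_+$. If this is positive, then $\Delta(z)\ge G(z)/2\ge(1-\lambda)G(x)/2$. By (3), the integrand in
$$\int_{\Omega(\varepsilon)}(L/\Delta(z))^d\,n(\Delta(z))\,H(f_z(x)-f(x))^2\,dz$$
is then at most $C(L/G(x))^d$. It vanishes for $\|x-z\|\ge G(x)/L$. So the integral is at most $C$ for every $x$.

Integrating (4) with the weight $(L/\Delta)^dn(\Delta)$ gives $CN\ge S(\varepsilon)-Cn(\varepsilon)$. Together with (5), this proves the theorem. ∎

In particular, if the noise stays at distance $\varepsilon$ or more from one of the ends $\pm\delta$, every $\varepsilon$-reliable method has infinite cost. The safe region is then not identifiable with this accuracy.

## 3. Learning the noise at the initial safe point

From now on,
$$\tau=\varepsilon/8,\qquad\ell=\ln\frac{2+(L+\delta)/\varepsilon}\rho.$$

### 3.1. Sets that reveal a shift

For a set $A\subseteq\mathbb R$ put
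$$\omega_A(t)=\sup_y\Big|\sqrt{\mu(A+y+t)}-\sqrt{\mu(A+y)}\Big|.$$
Let $\omega(t)$ be the supremum of $\omega_A(t)$ over all intervals $A$. These functions are even and subadditive in $t$.

The *bins* of width $t$ are the intervals $[it,(i+1)t)$, $i\in\mathbb Z$. If $p_i$ are their masses under $\mu$, put
$$J(t)=\sum_i(\sqrt{p_i}-\sqrt{p_{i+1}})^2,\qquad n^\circ=\sup_{\tau\le t\le4\tau}\frac1{J(t)}.$$
As in (3), $J(t)\ge(2+2\delta/t)^{-2}$.

The next lemma is a form of the reverse data processing inequality of [2, 11], which was also used in [4].

**Lemma 2.** *Let $P,Q$ have mass at most $1$ and densities $p,p'$ with respect to a common measure. Suppose that $|\sqrt{P(A)}-\sqrt{Q(A)}|\le\eta$ for all sets $\{p'<\beta p\}$ and $\{p<\beta p'\}$ with $0<\beta<1$. Then $\mathsf H(P,Q)^2\le32q\eta^2+2\cdot4^{-q}$ for every integer $q\ge1$.*

*Proof.* Let $A_i=\{p'<(1-2^{-i})p\}$, so that $A_0$ is empty. The hypothesis gives $P(A_i)\le4^{i+1}\eta^2$. On $\{p'<p\}\setminus A_{i-1}$ we have $(\sqrt p-\sqrt{p'})^2\le4^{1-i}p$. So each $A_i\setminus A_{i-1}$ with $i\le q$ contributes at most $16\eta^2$, and the rest of $\{p'<p\}$ at most $4^{-q}$. The set $\{p<p'\}$ is symmetric. ∎

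**Definition 2.** The law $\mu$ is *piecewise monotone*, written $\mu\in\mathcal M_s$, if there are at most $s$ *breakpoints*, including $\pm\delta$, such that $\mu$ has a monotone density on each component of their complement. Atoms at the breakpoints are allowed.

For example, all unimodal laws belong to $\mathcal M_3$.

**Lemma 3.** *Let $\mu\in\mathcal M_s$, $t>0$, $j\in\{1,2,4,\dots\}$, and let $q\ge1$ be an integer. Then*
$$\frac1{n(t)}\le C\Big[(q+j)\,\omega(t)^2+\frac{J(jt)}j+4^{-q}\Big].$$
*The middle term can be omitted if $jt>\delta$.*

*Proof.* Let us first show that two intervals $E,E'$ of equal positive length, lying in a window of length $a$, satisfy
$$\Big|\sqrt{\mu(E)}-\sqrt{\mu(E')}\Big|\le C(1+a/t)\,\omega(t).\tag{6}$$
Let $t'=(\lfloor a/t\rfloor+1)t$ and suppose that $\sqrt{\mu(E)}-\sqrt{\mu(E')}>2(2s+1)\omega(t')$. Then some number $\beta$ satisfies $\mu(E+it')>\beta>\mu(E'+it')$ for $i=0,\dots,2s+1$. The corresponding $2s+2$ windows are disjoint. At least $s+2$ of them contain no breakpoint, so two lie in the same component. In each of these two, the density takes values both above and below $\beta/|E|$. This contradicts monotonicity, and (6) follows by subadditivity.

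Fix $0<t_0\le t$ and let $\psi$ be the square root of the density. We split the integral defining $H(t_0)^2$ according to the distance $e(y)$ from $y$ to the breakpoints.

*The zone $e\le8t$.* For a breakpoint $z$ let $W=[z-9t,z+9t]$. The interval $(z,z+40st)$ contains an open interval of length $40t$ without breakpoints. Let $y_0$ be its midpoint, and let $\nu$ be Lebesgue measure multiplied by $\psi(y_0)^2$.

For $a\le18t$, the number $a\psi(y_0)^2$ lies between the masses of the two intervals of length $a$ adjacent to $y_0$. Hence $\nu(W)\le1$. Moreover, (6) gives $|\sqrt{\mu(E)}-\sqrt{\nu(E)}|\le C\omega(t)$ for all intervals $E\subseteq W$, single points being obtained as limits.

For the restrictions of $\mu$ and $\nu$ to $W$, the sets in Lemma 2 are unions of at most $2s+1$ intervals. So their squared distance is at most $C(q\omega(t)^2+4^{-q})$. Since $\nu$ is shift invariant, the triangle inequality gives the same bound for this zone.

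*An estimate away from the breakpoints.* Let $F=[y,y+a)$ with $a\ge t$, and let $[y-a,y+3a]$ contain no breakpoint. Put $O=|\psi(y)-\psi(y+2a)|$. By monotonicity, $|\psi(x)-\psi(x+t_0)|$ is at most $O$ on $F$, and its integral over $F$ is at most $tO$. Therefore
$$\int_F(\psi(x)-\psi(x+t_0))^2dx\le tO^2\le\frac ta\Big(\sqrt{\mu(F-a)}-\sqrt{\mu(F+2a)}\Big)^2.\tag{7}$$

*The zone $8t<e\le8jt$.* For $a=t,2t,4t,\dots,jt/2$, the set $\{8a<e\le16a\}$ meets at most $C$ bins of width $a$. By (6) and (7), each contributes at most $C(a/t)\omega(t)^2$. The total is at most $Cj\omega(t)^2$.

*The zone $e>8jt$.* Summing (7) over the bins of width $jt$ that meet this zone gives at most $9J(jt)/j$. If $jt>\delta$, the integrand vanishes on the zone. ∎

### 3.2. Calibration, training and comparison

**Calibration.** Evaluate at $x_0$ until the largest and smallest results differ by at least $2\delta-2\tau$. This is the stopping rule of [12], and it is used only once. The half-sum of the two results is surely within $\tau$ of $f(x_0)$. This yields a number $b$ with $|b-u(x_0)|\le\tau$. With probability at least $1-\rho/2$, it takes at most $C\ell\kappa(\tau)$ evaluations.

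It remains to estimate the differences $\theta(x)=f(x)-f(x_0)$. This is done in rounds with budgets $B=2,4,8,\dots$. Put $\ell_B=C_0(\ell+\ln B)$ with a large absolute constant $C_0$.

**Training.** Each round starts with $B$ evaluations at $x_0$. A *pattern* of width $t$ is a union of bins of width $t$ with indices $|i|\le\delta/t+2$. For every $t\ge\tau$, let $A_t$ be the pattern of width $t$ maximizing $\omega_A(t)$ when $\mu$ is replaced by the empirical law of these evaluations. Ties are broken by a fixed order of the index sets.

Let $\mathcal A$ consist of all intervals and all translates of all the $A_t$. Put $\Lambda(t)=\sup_{A\in\mathcal A}\omega_A(t)$.

**Comparison.** The input is a point $x$, a precision $r\ge\tau$, and an interval $I$ containing $\theta(x)$. For $m=1,2,4,\dots$, make $m$ new evaluations at $x_0$ and $m$ at $x$. With their empirical laws $\hat P$ and $\hat Q$, form
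$$\Theta=\Big\{\theta\in I:\ \Big|\sqrt{\hat Q(A+\theta)}-\sqrt{\hat P(A)}\Big|\le2\sqrt{\ell_B/m}\ \text{ for all }A\in\mathcal A\Big\}.$$
Stop when $\Theta$ lies in an interval of length $2r$, and return the midpoint of that interval.

Two kinds of comparison are used.

- A *direct comparison* has $I=\mathbb R$.
- A *tracking step* starts from an estimate $\hat\theta$, with error at most $\tau$, at a point within $\tau/L$ of $x$. It has $r=\tau$ and $I=[\hat\theta-2\tau,\hat\theta+2\tau]$.

Tracking is the principle of phase unwrapping [8]. It is needed because a nearly periodic law is hard to distinguish from some of its large shifts. A round will spend at most $2B$ evaluations on comparisons.

We use the Vapnik–Chervonenkis inequalities for relative deviations [3, Theorem 5.1], in the following form. If a class of sets cuts out at most $\Pi$ subsets from any $2m$ points, then the empirical law $\hat P$ of $m$ independent draws from $P$ satisfies
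$$\mathbb P\Big(\sup_A\Big|\sqrt{\hat P(A)}-\sqrt{P(A)}\Big|>\eta\Big)\le8\,\Pi\,e^{-m\eta^2/4}.\tag{8}$$

**Lemma 4.** *With probability at least $1-\rho/(2B)$, the following assertions hold throughout the round with budget $B$.*

*i. For any $\mu$, every completed comparison has error at most $r$.*

*ii. For any $\mu$, if $B\ge C\ell_B^2(1+\delta/\tau)n^\circ$, then a tracking step takes at most $C\ell_B^2n^\circ$ evaluations.*

*iii. For $\mu\in\mathcal M_s$, the number of evaluations in a direct comparison is at most*
$$C\min\Big\{\ell_B\,\kappa(\tau),\ \ \ell_B^2\,n(r)\Big(1+\ell_B\sqrt{\frac{n(r)\delta}{\tau B}}\Big)\Big\}.$$

*Proof.* Fix an index set. Whether a point $z$ lies in the corresponding pattern of width $t$, translated by $y$, is determined by the signs of the numbers $z-y-it$. Counting the faces of this line arrangement in the $(t,y)$-plane gives a value of $\Pi$ polynomial in $m$ and $\delta/\tau$.

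There are $2^{2k+1}$ index sets within $[-k,k]$. Apply (8) to the training sample for each $k\le\delta/\tau+2$, with $\eta^2=(8k+\ell_B)/B$. Outside an event of probability $\rho/(4B)$, the deviation on all translates of all patterns of width $t$ is then at most
$$\eta_t=C\sqrt{\ell_B(1+\delta/t)/B},$$
simultaneously for all $t\ge\tau$.

Apply Lemma 2 to the sequences $(p_i)$ and $(p_{i+1})$, with $q\le C\ell$ such that $4^{1-q}\le J(t)$. It shows that some pattern $A$ has $\omega_A(t)^2\ge cJ(t)/\ell$. The selected pattern loses at most $4\eta_t$ in the value of $\omega_A(t)$. Consequently,
$$BJ(t)\ge C\ell_B^2(1+\delta/t)\quad\Longrightarrow\quad\Lambda(t)^2\ge cJ(t)/\ell_B.\tag{9}$$

The index set of $A_t$ depends only on $\lfloor\delta/t\rfloor$ and on the order of the numbers $z-it$, where $z$ runs over the training sample and $|i|\le\delta/\tau+4$. So the number of selected index sets is polynomial in $B$ and $\delta/\tau$. The same is then true of $\Pi$ for the class $\mathcal A$ and $m\le2B$.

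Apply (8), conditionally on the past, to each of the at most $2B$ samples used in comparisons. Outside an event of probability $\rho/(4B)$, all their deviations on $\mathcal A$ are at most $\sqrt{\ell_B/m}$. This is true whatever the training sample was. Then $\theta(x)\in\Theta$, which proves (i). Moreover,
$$\Lambda(\theta-\theta(x))\le4\sqrt{\ell_B/m}\qquad\text{for all }\theta\in\Theta.$$
A comparison therefore takes at most $C\ell_B/\inf\Lambda(t)^2$ evaluations. The infimum is over $t\in[\tau,4\tau]$ for a tracking step and over $t\ge r$ for a direct comparison. Now (ii) follows from (9).

For (iii), let $t\ge r$. The interval $(\delta-\tau,\delta]$ gives $\Lambda(t)^2\ge1/\kappa(\tau)$, which is the first bound.

For the second, let $j\ge1$ be the least power of two with $j^2\ge C'\ell_B^2n(r)\delta/(\tau B)$, where $C'$ is large. Apply Lemma 3 with $q\le C\ell$ so large that its last term is negligible against $1/n(r)\le1/n(t)$. There are two cases.

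- We have $\omega(t)^2\ge c/(\ell_Bjn(r))$.
- We have $jt\le\delta$ and $J(jt)\ge cj/n(r)$. By the choice of $j$, (9) applies to the width $jt$. Also $\Lambda(t)\ge\Lambda(jt)/j$.

In both cases $\Lambda(t)^2\ge c/(\ell_Bjn(r))$, which proves (iii). ∎

## 4. Expansion of the safe region and maximization over it

As in [12], the search has two phases. Let $R$ be the largest of the numbers $\tau,2\tau,4\tau,\dots$ not exceeding $L$. Both phases make *requests* $(x,r)$ with $r\in\{\tau,2\tau,4\tau,\dots,R\}$. A request is answered by $U=b+\hat\theta$, where $\hat\theta$ estimates $\theta(x)$. The answer is *correct* if $|\hat\theta-\theta(x)|\le r$, and then $|U-u(x)|\le2r$.

**Algorithm 1 (expansion).** To *process* a point $x_i$, make the requests $(x_i,r)$ for $r=R,R/2,\dots,\tau$ until $U\ge5r$. If this happens, *accept* $x_i$ and put $r_i=r$. Otherwise *reject* it and put $r_i=\tau$. In either case, attach to $x_i$ the ball of radius $r_i/L$.

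Process $x_0$ first. If it is rejected, return $\widehat\Omega=\{x_0\}$ and $\hat x=x_0$, and skip Algorithm 2. Otherwise let $\widehat\Omega$ be the union of the closed balls of the points accepted so far. While some point of $\widehat\Omega$ lies in none of the open balls of the processed points, process such a point.

The second phase is a standard successive elimination (cf. [9]).

**Algorithm 2 (maximization).** Put $X=\widehat\Omega$. For $r=R,R/2,\dots,\tau$, do the following.

1. Choose a maximal subset of $X$ with mutual distances at least $r/L$, called the net.
2. Request every net point with precision $r$.
3. Keep in $X$ only the points within $r/L$ of a net point whose answer is within $3r$ of the largest answer on this net.

Return the point $\hat x$ of the last net with the largest answer.

Put $V(r)=\operatorname{vol}\{x\in\Omega(\tau):\Delta_\tau(x)\le r\}$.

**Theorem 2.** *Suppose that all answers are correct.*

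*i. The algorithms stop and* (2) *holds. Every requested point other than $x_0$ is joined to an earlier one by a known segment of safe points.*

*ii. Under* (A), *each request $(x,r)$ can be given a size $w\in\{\tau,2\tau,4\tau,\dots,r\}$ such that its segment has length at most $7w/L$, and the number of requests of size $w$ is at most $C\ell\,(L/w)^dV(16w)$.*

*Proof.* (i) An accepted point has $u(x_i)\ge3r_i$, so $u\ge2r_i$ on its closed ball. Since $\widehat\Omega$ is connected, $\widehat\Omega\subseteq\Omega(2\tau)$ whenever $x_0$ is accepted. A rejected point has $u(x_i)<7\tau$, so $u<\varepsilon$ on its ball. In particular, if $x_0$ is rejected, then $\Omega(\varepsilon)$ is empty and (2) holds.

The processed points are $\tau/L$-separated, so Algorithm 1 stops. At that moment $\Omega(\varepsilon)\cap\widehat\Omega$ is covered by the open balls of accepted points. It is therefore both open and closed in $\Omega(\varepsilon)$, and so $\Omega(\varepsilon)\subseteq\widehat\Omega$.

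In Algorithm 2, the answer at the net point nearest to a maximizer over $\widehat\Omega$ is within $3r$ of the largest answer. So this maximizer is never removed. At every point kept at level $r$, the value of $f$ is within $7r$ of $\max_{\widehat\Omega}f$. At $\hat x$ it is within $3\tau$. This proves (2).

A requested point $x\ne x_0$ lies in the closed ball of a previously accepted point $x_j$. In Algorithm 1 use the segment from $x_j$. Do the same in Algorithm 2 if $r_j\le r$. If $r_j>r$, then $u(x)\ge4r$ and $r<R$. In this case use the segment, of length at most $2r/L$, from a point of the previous net. All these segments are safe.

(ii) In Algorithm 1, give all requests at $x_i$ the size $w=r_i$. If $r_i<R$, then $u(x_i)<14r_i$, and $u(x_i)\ge2r_j$ gives $r_j<7r_i$. If $r_i=R$, then $r_j\le r_i$ and $\Delta_\tau\le L+\tau\le3R$.

In Algorithm 2, put $w=\min\{r,r_j\}$. By (A), $\max_{\widehat\Omega}f=f^*$, so the net points at level $r$ have $f^*-f\le14r$. If $r_j<r$, they also have $u\le15r_j$.

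In every case the segment has length at most $7w/L$, and
$$u(x)\ge2w,\qquad\Delta_\tau(x)\le15w.$$
So the ball of radius $w/(2L)$ about $x$ lies in the set defining $V(16w)$. Its volume is at least $(w/(2L))^d$. Within Algorithm 1, and within each level of Algorithm 2, distinct points of size $w$ are $w/L$-separated. Finally, there are at most $C\ell$ levels, and at most $C\ell$ requests per point in Algorithm 1. ∎

## 5. Optimality of the method

**The complete method.** Calibrate once. Then, for $B=2,4,8,\dots$, do the following, stopping as soon as a run is completed.

1. Train.
2. Run Algorithms 1 and 2, answering requests by direct comparisons. Abandon the run if it would exceed $B$ evaluations.
3. Run them again, answering requests by tracking steps along the segments of Theorem 2, starting from $\theta(x_0)=0$. Abandon the run if it would exceed $B$ evaluations.

The method uses only $L,\delta,h,x_0,\varepsilon$ and $\rho$.

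Its analysis involves three quantities that do not depend on the noise law:
$$M=\int_{\Omega(\tau)}\Big(\frac L{\Delta_\tau}\Big)^d\frac{\Delta_\tau}\tau\,dx,\qquad
K=\int_{\Omega(\tau)}\Big(\frac L{\Delta_\tau}\Big)^d\Big(\frac\tau{\Delta_\tau}\Big)^2dx,\qquad
\Gamma=\frac MK\ge1.$$

**Lemma 5.** *Under* (A), *we have $K\ge c(\gamma/\tau)^{d-1}$, and $S(\tau)\ge n(\tau)K/4$ for every law.*

*Proof.* The second assertion follows from (3), since $\Delta_\tau\ge\tau$ on $\Omega(\tau)$.

For the first, take two axis-parallel cubes in $D$ of side $\gamma/(2L)$, one containing $x_0$ and the other a minimizer of $u$. Then $u\ge4\tau$ on the first cube and $u<0$ on the second. Let $v$ be the translation from the first to the second. Take a face of the first cube orthogonal to an axis on which $|v_i|$ is largest, and draw from each of its points $y$ the segment $[y,y+v]$.

On each segment, consider the piece of length $\tau/L$ preceding the first point where $u=\tau$. It lies in $\Omega(\tau)$ and has $\Delta_\tau\le2\tau$. By Fubini's theorem, $V(2\tau)\ge(\gamma/(2L))^{d-1}\tau/L$. ∎

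**Theorem 3.** *The method is $\varepsilon$-reliable. Under* (A), *with probability at least $1-\rho$, it stops after at most $C\ell^3(\kappa(\tau)+Z)$ evaluations, where $Z$ can be taken as follows.*

*i. If $\mu\in\mathcal M_s$, then, with $S=S(\tau)$,*
$$Z=S+\min\Big\{S^{2/3}\big(n(\tau)\delta/\tau\big)^{1/3},\ S^{3/4}\big(\kappa(\tau)\delta/\tau\big)^{1/4}\Big\}.$$

*ii. If $d\ge2$ and $\mu$ is arbitrary, then $Z=n^\circ(M+\delta/\tau)$.*

*Proof.* With probability at least $1-\rho/2$, the assertions of Lemma 4 hold in all rounds. By induction over the comparisons, every interval $I$ then contains $\theta(x)$ and every answer is correct. Theorem 2(i) gives reliability.

By Theorem 2(ii), for any function $\varphi\ge0$,
$$\sum_{\text{requests}}\varphi(w)\le C\ell\int_{\Omega(\tau)}\ \sum_{w\ge\Delta_\tau(x)/16}(L/w)^d\varphi(w)\,dx.$$
The sizes $w$ form a geometric progression. Using (3), we get
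$$\sum_{\text{requests}}n(w)\le C\ell S,\qquad\text{and, for }d\ge2,\qquad\sum_{\text{requests}}w/\tau\le C\ell M.\tag{10}$$

In case (i), a request has precision $r\ge w$, so Lemma 4(iii) holds with $n(w)$ in place of $n(r)$. Use $n(w)\le n(\tau)$ and the inequality $\min\{a,a'\}\le a^{2/3}a'^{1/3}$. The request then costs at most $C\ell_B^2n(w)(1+\ell_BY)$, where
$$Y=\min\Big\{\Big(\frac{n(\tau)\delta}{\tau B}\Big)^{1/2},\ \Big(\frac{\kappa(\tau)\delta}{\tau B}\Big)^{1/3}\Big\}.$$
By (10), step 2 needs at most $C\ell_B^3S(1+\ell_BY)$ evaluations. This is at most $B$ once $B\ge C'\ell_B^3Z$ with $C'$ large.

In case (ii), (10) shows that step 3 makes at most $C\ell M$ tracking steps. Also $M\ge c$ by Lemma 5. By Lemma 4(ii), the run is completed once $B\ge C'\ell_B^3Z$.

In both cases $Z\ge c$, and $Z$ is at most polynomial in $2+(L+\delta)/\varepsilon$. Hence the first such $B$ is at most $C\ell^3Z$. All rounds up to it use at most $6B$ evaluations. It remains to add the calibration. ∎

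For arbitrary laws we need a blurred version of $\mu$, in the spirit of the smoothed benchmark of [6]. Let $\mu^t$ be obtained from $\mu$ by spreading uniformly the mass of each bin of width $t$ contained in $[-\delta+t,\delta-t]$. This moves every noise value by less than $t$.

**Theorem 4.** *Let* (A) *hold, and let $T$ be the cost of the method with accuracy $\varepsilon$.*

*i. If $d\ge2$ and $\mu\in\mathcal M_s$, then*
$$T\le C\ell^3\,(1+\delta/\gamma)^{1/3}\ T^*(f,\mu,\varepsilon/8).$$

*ii. If $d\ge2$ and $\mu$ is any law on $[-\delta,\delta]$, then*
$$T\le C\ell^3\,(\Gamma+\delta/\gamma)\sup_{\varepsilon/8\le t\le\varepsilon/2}T^*(f,\mu^t,\varepsilon/8).$$

*iii. If $d=1$ and $\mu\in\mathcal M_s$, then*
$$T\le C\ell^3\,(1+\delta/\varepsilon)^{1/4}\ T^*(f,\mu,\varepsilon/8).$$

*Proof.* We compare Theorem 3 with Theorem 1, applied with accuracy $\tau$.

For $d\ge2$, Lemma 5 gives $\delta/\tau\le C(\delta/\gamma)K$, and so $n(\tau)\delta/\tau\le C(\delta/\gamma)S$. This proves (i). Assertion (iii) follows from $S^{3/4}\kappa(\tau)^{1/4}\le S+\kappa(\tau)$.

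For (ii), we have $Z\le C(\Gamma+\delta/\gamma)\,n^\circ K$. Fix $t\in[\tau,4\tau]$, and let $\bar\mu$ be obtained by spreading the mass of *every* bin of width $t$. For $|t'|\le t$, the squared distance between $\bar\mu$ and its shift by $t'$ is exactly $J(t)|t'|/t$.

The laws $\bar\mu$ and $\mu^t$ differ on at most two bins at each end of $[-\delta,\delta]$. The next bin outward is empty, so these two bins have masses at most $J(t)$ and $4J(t)$. Hence $\mathsf H(\bar\mu,\mu^t)^2\le20J(t)$.

By the triangle inequality, the value of $n(\tau)$ for $\mu^t$ is at least $1/(100J(t))$. The value of $\kappa(\tau)$ is the same for $\mu^t$ as for $\mu$. Theorem 1 and Lemma 5 give
$$T^*(f,\mu^t,\tau)\ge c\big(\kappa(\tau)+K/J(t)\big).$$
Taking the supremum over $t$ proves (ii). ∎

Call $f$ *regular* if $\operatorname{vol}\{x\in\Omega:\min\{u,f^*-f\}\le r\}=O(r)$. For $d\ge2$ this holds, for instance, if $f$ is $C^2$, the closure of $\Omega$ is interior to $D$, $\nabla f\ne0$ on $\partial\Omega$, and the maximizers over $\Omega$ are nondegenerate.

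**Corollary 1.** *Let $d\ge2$, and let $f$ be regular and satisfy* (A). *Then $\Gamma=O(\ln(1/\varepsilon))$ as $\varepsilon\to0$. Thus the loss in Theorem 4(ii) is $O(\ell^4)$, uniformly over all noise laws.*

*Proof.* Summing over the dyadic levels of $\Delta_\tau$ gives $M=O(\tau^{1-d}\ln(1/\tau))$. Now use Lemma 5. ∎

**Corollary 2.** *Under* (A), *for every $d\ge1$ and every $\mu\in\mathcal M_s$,*
$$c\big(\kappa(\varepsilon)+S(\varepsilon)\big)\le T^*(f,\mu,\varepsilon)\le C\ell^3\big(\kappa(\varepsilon/8)+S(\varepsilon/8)\big).$$

*Proof.* The lower bound is Theorem 1. A method designed for $\mu$ can simulate its training sample without any evaluations. It stays reliable for all laws, because Lemma 4(i) does not depend on the origin of that sample.

Let this method calibrate and make one round, with the least $B\ge C'\ell_B^3(S(\tau)+n(\tau)\delta/\tau)$. If the round is not completed, it keeps evaluating at $x_0$. In the proof of Theorem 3 we then have $\ell_BY\le1$, so step 2 takes at most $C\ell^3S(\tau)$ evaluations. ∎

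Let us illustrate these results for a fixed regular $f$ satisfying (A), with $d\ge2$ and $\delta=1$. Logarithmic factors are omitted.

| Noise law | $\kappa(\varepsilon)$ | $n(\varepsilon)$ | Optimal cost |
|---|---|---|---|
| $\pm1$ with equal probabilities | $1$ | $1$ | $\varepsilon^{-(d-1)}$ |
| uniform | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ | $\varepsilon^{-d}$ |
| triangular | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-(d+1)}$ |
| half triangular, half uniform on $[-\frac12,\frac12]$ | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ | $\varepsilon^{-d}$ |

The same method attains all four costs. In the last row, both extreme values and averages would need $\varepsilon^{-2}$ repetitions at each of the $\varepsilon^{-(d-1)}$ border cells.

**Remark.** The blurring in Theorem 4(ii) cannot be omitted. In the setting of the table, let $\mu_0$ be the triangular law, and let $\mu$ be uniform on $N'$ independent draws from $\mu_0$. The nonzero differences of its atoms are almost surely distinct. With probability tending to one as $N'\to\infty$, it has $\kappa(\varepsilon/64)=O(\varepsilon^{-2})$.

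In the same limit, any fixed number of observations becomes indistinguishable from observations under $\mu_0$. So every $\varepsilon$-reliable method costs at least $T^*(f,\mu_0,\varepsilon)$ on some such $\mu$. This is of order $\varepsilon^{-(d+1)}$ up to logarithms.

A method designed for $\mu$, however, can add the translates of its support to $\mathcal A$. Two points determine such a translate, so $\Pi$ stays polynomial. Now $\Lambda(t)\ge1/2$ for all $t\ne0$, and hence $T^*(f,\mu,\varepsilon/8)=O(\ell^3(\varepsilon^{-2}+\varepsilon^{1-d}))$.

## 6. The univariate case

In the setting of [12] the border of $\Omega$ consists of at most two points, and examining it no longer pays for learning the noise. Let us show that the exponent in Theorem 4(iii) is the best possible. Random staircase densities were used for a lower bound in [4]. Here they must be analyzed under adaptively chosen shifts.

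**Theorem 5.** *Let $d=1$, $\delta=1$, $L=6$, $x_0=1/2$ and $u(x)=\frac12-|2x-1|^{4/3}$. For every sufficiently small $\varepsilon$ and every $\varepsilon$-reliable method, there is a unimodal law $\mu$ on which the cost of the method is at least $c\,\varepsilon^{-9/4}/\ln(1/\varepsilon)$, whereas $T^*(f,\mu,\varepsilon/8)\le C\ell^3\varepsilon^{-2}$.*

*Proof.* *Step 1: the laws.* Put $k=\lceil\varepsilon^{-3/4}\rceil$ and divide $[-\frac34,-\frac14)$ into blocks $E_1,\dots,E_k$ of length $1/(2k)$. Let $R_j$ rise linearly from $0$ to $1$ across $E_j$ and be constant on either side.

Choose $k$ *layers* independently. With probability $1/2$, layer $j$ is *smooth* and equals $R_j(y)-R_j(y-1)$. Otherwise it is *sharp* and equals the indicator of $[a_j,a_j+1)$, where $a_j$ has the uniform law $\pi_j$ on the left half of $E_j$. The noise density is
$$p(y)=\tfrac12(1-|y|)_++\frac1{2k}\sum_{j=1}^k\text{layer}_j(y).$$
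It is unimodal, $p\le1$, and $\kappa(r)=4/r^2$ for $r\le1/4$.

Call $p$ *typical* if at least $k/4$ layers are sharp. This has probability tending to one. For $r\le1/(4k)$, each sharp layer gives $p(y)-p(y-r)\ge1/(2k)$ on $[a_j,a_j+r)$. So a typical law has $n(r)\le Ck/r$. By (3), this extends to all $r\le1$. Hence $S(\varepsilon/64)\le Ck\varepsilon^{-5/4}\le C\varepsilon^{-2}$, and Corollary 2 gives the bound on $T^*$.

*Step 2: the steps cannot be exploited in time.* Let $0\le f'-f\le3\varepsilon\le1/(4k)$. Suppose that a procedure makes at most $k^3$ evaluations, at most $m$ of them where $f'\ne f$. We claim that the laws of its record under $f$ and $f'$, averaged over $p$, are within total variation distance
$$C\varepsilon\sqrt{m\ln(1/\varepsilon)}.\tag{11}$$

Let $y_i$ be the $i$-th observation minus the value of $f$ at the $i$-th trial point, and let $\theta_i$ be the value of $f'-f$ there. Pad the record to length $k^3$ with observations having $\theta_i=0$.

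Consider the sum of the triangular part of $p$ and its smooth layers. It is supported on $[-1,1]$, is $\frac32$-Lipschitz, and is at least $\frac12(1-|y|)$. Shifting it by $\theta_i$ changes it by at most $C\varepsilon^2\ln(1/\varepsilon)$ in squared Hellinger distance. Adding a common measure does not increase this distance. By Lemma 1, at the price (11), we may therefore assume that under $f'$ only the sharp layers are shifted. Let $P^1$ be the resulting averaged law of the record, and $P^0$ the averaged law under $f$.

Let $q$ be the density in which all layers are smooth. For a fixed $j$, define
$$(z,\chi)=\begin{cases}\big(y,\ 1/(2kq(y))\big),&y\in E_j,\\ \big(y-1,\ -1/(2kq(y))\big),&y\in E_j+1,\end{cases}$$
and $\chi=0$ elsewhere. Making layer $j$ sharp at $a\in E_j$ multiplies the density by $1+\zeta(y,a)$, where
$$\zeta(y,a)=\chi\,\big(\mathbf 1[a\le z]-R_j(z)\big).$$
We have $\int\zeta q\,dy=0$. Since $q\ge1/8$ on $E_j\cup(E_j+1)$, every $\varphi\ge0$ satisfies
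$$\int\chi^2\varphi(z)\,q(y)\,dy\le Ck^{-2}\int_{E_j}\varphi(z)\,dz.\tag{12}$$

For $v\in\{0,1\}$ put
$$Z_i^v(a)=\prod_{i'\le i}\big(1+\zeta(y_{i'},a+v\theta_{i'})\big),\qquad
M_j^v=\tfrac12+\tfrac12\int Z^v_{k^3}\,d\pi_j.$$
The layers are independent and modify $q$ on disjoint sets. So $P^v$ has density $\prod_jM_j^v$ with respect to the law of the record under noise $q$.

Let $Q_j$ be $P^0$ conditioned on layer $j$ being smooth. Under $Q_j$, the $Z_i^v(a)$ are martingales with mean one. By (12), their second moments are at most $(1+C/k^3)^{k^3}\le C$. Using $\ln x\le x-1$ and $M_j^1\ge1/2$, we bound the Kullback–Leibler divergence:
$$\mathrm{KL}(P^0\|P^1)=\sum_j\mathbb E_{Q_j}\Big[M_j^0\ln\frac{M_j^0}{M_j^1}\Big]\le2\sum_j\mathbb E_{Q_j}(M_j^0-M_j^1)^2.\tag{13}$$

Put $F_i(\beta)=\int_{a\le\beta}(Z_i^1-Z_i^0)\,d\pi_j$. This is a $Q_j$-martingale. With $z$ and $\chi$ evaluated at $y_i$, its increment is
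$$\chi\Big[F_{i-1}(\min\{\beta,z\})-R_j(z)F_{i-1}(\beta)-\int_{a\le\beta,\ z-\theta_i<a\le z}Z^1_{i-1}\,d\pi_j\Big].$$
By the Cauchy–Schwarz inequality, the square of the last integral is at most $4k\theta_i\int_{z-\theta_i<a\le z}(Z_{i-1}^1)^2d\pi_j$. Let $\Phi_i=\sup_\beta\mathbb E_{Q_j}F_i(\beta)^2$. Then (12) gives
$$\Phi_i\le\Big(1+\frac C{k^3}\Big)\Phi_{i-1}+\frac Ck\,\mathbb E_{Q_j}\Big[\theta_i^2\int(Z^1_{i-1})^2d\pi_j\Big].$$
We have $\sum_i\theta_i^2\le9m\varepsilon^2$, and Doob's inequality gives $\mathbb E_{Q_j}\max_iZ_i^1(a)^2\le C$. Hence $\Phi_{k^3}\le Cm\varepsilon^2/k$.

Since $M_j^1-M_j^0=\frac12F_{k^3}(+\infty)$, the right side of (13) is at most $Cm\varepsilon^2$. Pinsker's inequality now proves (11).

*Step 3: hiding a peak.* Let $N$ be the supremum of the costs of the method over typical laws. If $N>k^3$, we are done. Otherwise, with averaged probability at least $1/2$, the method stops within $N$ evaluations with a correct answer.

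The set $\{f\ge f^*-\varepsilon\}$ has length $\varepsilon^{3/4}$. It contains $K'\ge c\varepsilon^{-1/4}$ points $z_i$ whose closed $\varepsilon$-neighborhoods are disjoint. The function
$$f_i=\max\{f,\ f^*+2\varepsilon-L|\cdot-z_i|\}$$
exceeds $f$ by at most $3\varepsilon$, and only in the $i$-th neighborhood.

In a run of length at most $N$, at most $K'/8$ neighborhoods receive more than $m=8N/K'$ evaluations, and at most one contains $\hat x$. So for some $i$ the following event has probability at least $3/8$ under $f$: the method stops within $N$ evaluations, its answer is correct for $f$, and the $i$-th neighborhood receives at most $m$ evaluations and does not contain $\hat x$.

On this event the answer is wrong for $f_i$. Its probability under $f_i$ is therefore at most $1/8$. Apply (11) to the method aborted before it exceeds either count. This gives $m\varepsilon^2\ln(1/\varepsilon)\ge c$, that is, $N\ge c\,\varepsilon^{-9/4}/\ln(1/\varepsilon)$. ∎

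## 7. Conclusions

Safe maximization of a Lipschitz function has been studied for i.i.d. noise of which only a bound is known. Under condition (A), two expenses have been shown to be unavoidable:

1. a calibration of cost $\kappa(\varepsilon)$, for which the stopping rule of [12], applied at a single point, suffices;
2. the integral $S(\varepsilon)$, which weights the cells near the threshold and near the maximum by the difficulty of noticing a shift of the noise.

For $d\ge2$, one method pays no more than this, up to logarithms, a factor depending on $\delta/\gamma$, and a factor $8$ in the accuracy. This has been proved for all functions satisfying (A) when the noise is piecewise monotone. For regular functions it has been proved for all noise laws, relative to their blurred versions. For $d=1$ and piecewise monotone noise, not knowing the law costs a factor $\varepsilon^{-1/4}$ in the worst case, up to logarithms.

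Several questions are not settled here. When the function is irregular and the law is not piecewise monotone, the bound contains the factor $\Gamma$, which can be large. The power of the logarithm has not been optimized. The patterns are chosen by exhaustive search, and a fast implementation remains to be developed.
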